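# On the locality of measure-valued spline curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical cubic spline forgets distant data exponentially fast. We ask whether the measure-valued splines of optimal transport do the same. For Gaussian data on the line, with variances bounded above and below, the snapshots more than $n$ steps away move the Gaussian interpolant by at most $Cn^{-3/4}$ in Wasserstein distance, and the exponent $3/4$ is optimal. For independent random variances the decay is exponential. For Gaussian data in dimension two or more, and for empirical measures on the line, there is no decay at all.

## 1. Introduction

Suppose that probability distributions $\rho_0,\dots,\rho_N$ on $\mathbb R^d$ are recorded at the times $0,1,\dots,N$, with $N$ large. Chen, Conforti and Georgiou [5] and, independently, Benamou, Gallouët and Vialard [1] interpolate such data by a random path of least mean-squared acceleration. This couples all the snapshots in a single multimarginal transport problem. With a long record one would rather work in windows, and one would hope that a new measurement does not rewrite the remote past. We therefore ask: *how much can the spline at time $t$ depend on snapshots taken more than $n$ steps away?*

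For points in $\mathbb R^d$ the dependence is exponentially small. This goes back to Birkhoff and de Boor [3], and it justifies computing splines window by window [10]. A similar decay holds for small perturbations of general chain-structured optimization problems, under uniform second-order and regularity conditions [11, 13].

Measure-valued splines turn out to behave differently. We first treat one-dimensional Gaussian data, the setting of the numerical examples in [5]. There the influence of remote snapshots always tends to zero, but its worst-case size is $n^{-3/4}$. Exponential decay returns when the variances are drawn at random. We then show that both restrictions, to the line and to Gaussian data, are needed. If either is dropped, the first two and last two snapshots can move the spline by a fixed amount throughout an arbitrarily long record.

The closest earlier results concern the structure of Gaussian solutions. The Gaussian problem is reduced in [5, Section 7] to a semidefinite program, which is shown to have a solution of rank at most $2d$. Chewi et al. [6] exhibit one-dimensional data whose Gaussian solution is unique and is not induced by a map. Other work treats time discretization [9] and the fluid dynamical formulation [4]. To our knowledge, the dependence on remote data has not been studied. Our proofs borrow three classical devices: Jacobi's factorization of a quadratic functional, the energy inequalities behind Saint-Venant's principle [14], and the regular polygons of discrete tomography [12, 7].

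#### Organization of the paper

Section 2 defines the influence of remote data. Section 3 states the decay rates for Gaussian data on the line, and Section 4 the results on loss of locality. The upper bounds are proved in Section 5. Section 6 constructs the examples that prove the lower bounds.

#### Notation

The knots are the integers. A cubic spline is a $C^2$ function that is a polynomial of degree at most three between consecutive knots. On $[0,N]$ it is *natural* if $f''(0)=f''(N)=0$. We write $[f''']_j=f'''(j+)-f'''(j-)$, extending $f$ affinely outside $[0,N]$, and $\hat f=(f,f')^T$. Matrices carry the Frobenius norm. The complex random variable $\zeta$ has independent standard normal real and imaginary parts. The positive constants $c,C$ never depend on $n$, $N$ or $t$.

## 2. Problem formulation

### 2.1. Locality in $\mathbb R^d$

By Holladay's theorem [8], the natural spline is the unique minimizer of $\int_0^N|f''|^2$ among $H^2$ functions with given knot values. Its second derivatives solve
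$$f''(j-1)+4f''(j)+f''(j+1)=6\big(f(j-1)-2f(j)+f(j+1)\big),\qquad 0<j<N.\tag{1}$$
The characteristic roots of this recurrence are $-2\pm\sqrt3$. Consequently, bounded changes of the data more than $n$ steps from $t$ change $f(t)$ by $O((2-\sqrt3)^n)$.

### 2.2. Locality in $\mathcal P_2(\mathbb R^d)$

Let $N\ge2$. A law $P$ on $H^2([0,N];\mathbb R^d)$ is an *admissible plan* if $X_j$ has law $\rho_j$ under $P$ for every knot $j$. Following [5], an *interpolating spline* is the marginal flow $(\rho_t)$ of an admissible plan that minimizes
$$\mathbb E_P\int_0^N|X_t''|^2\,dt.\tag{2}$$
The means are interpolated separately by a classical spline, so we consider centered Gaussian data. Since optimal plans need not be unique, we first make sure that the question is well posed.

**Proposition 2.1.** *Let $d=1$ and $\rho_j=\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$. All optimal plans have the same covariance function, and exactly one of them is Gaussian. It is the law of $X_t=\operatorname{Re}(z(t)\zeta)$ for a natural spline $z:[0,N]\to\mathbb C$.*

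We call $\rho^\sigma_t=\mathcal N(0,|z(t)|^2)$ the *Gaussian spline*. It is the curve computed by the semidefinite program of [5]. The covariance matrix of $(X_t,X_t')$ is
$$S(t)=\operatorname{Re}\big(\hat z(t)\hat z(t)^*\big).$$

**Definition 2.1.** Let $K>1$ and $\sigma\in[1,K]^{N+1}$. The *influence of remote data* is
$$I_K(\sigma,t,n)=\sup\Big\{W_2(\rho_t^\sigma,\rho_t^{\tilde\sigma}):\ \tilde\sigma\in[1,K]^{N+1},\ \tilde\sigma_j=\sigma_j\text{ whenever }|j-t|\le n\Big\}.$$
We write $I_K(n)$ for its supremum over all $N$, $\sigma$ and $t\in[0,N]$.

## 3. The Gaussian case on the line

### 3.1. The worst-case rate

The first theorem needs no smallness or nondegeneracy assumption beyond the bounds on the variances.

**Theorem 3.1.** *For every $K>1$ there is a constant $C$ such that*
$$I_K(n)\le Cn^{-3/4}\qquad\text{for all }n\ge1.$$
*Moreover, for $\sigma,\tilde\sigma$ as in Definition 2.1, $|S(t)-\tilde S(t)|\le Cn^{-3/2}$.*

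**Theorem 3.2.** *(i) If $K\ge15$, then $I_K(n)\ge cn^{-3/4}$ for all $n\ge1$. The exponent $3/2$ in Theorem 3.1 is optimal as well.*

*(ii) For every $K>1$ we have $I_K(n)\ge cn^{-2}$, and this lower bound is realized with constant data $\sigma$.*

Here is an informal explanation of the exponent. The data prescribe only $|z(j)|$, so the curve $z$ is free to rotate. A slow rotation at angular speed $\omega$ may cost as little as $\omega^4$ per unit time. Remote data can sustain $\omega\approx1/n$ across the window, which stores an energy of order $n^{-3}$. Suitable data then concentrate a comparable energy in a bounded interval, where $\omega^4\approx n^{-3}$.

We have not optimized the number $15$, and we do not determine the exact exponent for $K$ close to $1$.

### 3.2. Random variances

The examples in [5] use randomly generated variances. In the independent case, locality is restored.

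**Theorem 3.3.** *Let $\sigma_0,\dots,\sigma_N$ be independent, with a common law on $[1,K]$ whose support is infinite. There are $c,C>0$, depending only on this law and on $K$, such that for all $N,t,n$,*
$$I_K(\sigma,t,n)\le Ce^{-cn}\quad\text{with probability at least }1-Ce^{-cn}.$$

The modified data $\tilde\sigma$ are still arbitrary here, and may be chosen after $\sigma$ has been drawn.

## 4. Loss of locality

In higher dimension there is no decay, even near the standard Gaussian.

**Theorem 4.1.** *Let $d\ge2$ and $\epsilon>0$. There is $c>0$ with the following property. For every $N\ge8$ divisible by $4$, there are two families $(\rho_j)$ and $(\tilde\rho_j)$ of centered Gaussian measures, with covariances within $\epsilon$ of the identity, such that:*

*(i) $\rho_j=\tilde\rho_j$ for $2\le j\le N-2$;*

*(ii) any interpolating splines for the two families satisfy $W_2(\rho_t,\tilde\rho_t)\ge c$ at every time $t=j+\frac12$ with $2\le j<N-2$.*

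The common snapshots in this example are ellipses that turn by a right angle at each step. They do not reveal the direction of rotation, which is decided for the whole record by the snapshots at its ends.

A similar effect occurs on the line for empirical measures.

**Theorem 4.2.** *Let $d=1$ and let $M$ be a sufficiently large integer. There is $c>0$ with the following property. For every large $N$ divisible by $4$, there are two families of empirical measures of $M$ points in $[-2,2]$, equal for $2\le j\le N-2$. Each family has a unique optimal plan, and*
$$\max_{j\le t\le j+1}W_2(\rho_t,\tilde\rho_t)\ge c\qquad\text{for all }2\le j<N-2.$$

In both theorems the four differing snapshots can be changed one at a time. Thus, whatever rule is used to select optimal plans, a single snapshot next to an end of the record can move its middle by $c/4$.

## 5. Proofs

Throughout this section $d=1$, and constants may depend on $K$.

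### 5.1. Certificates and their factorization

For $\lambda\in\mathbb R^{N+1}$ put
$$Q_\lambda(f)=\int_0^N|f''|^2-\sum_{j=0}^N\lambda_j|f(j)|^2.$$
Call $\lambda$ a *certificate* if $Q_\lambda\ge0$ on $H^2$. In that case the real null space $U_\lambda=\{Q_\lambda=0\}$ consists of the solutions of the Euler–Lagrange equation. These are the natural splines with
$$[f''']_j=\lambda_jf(j)\tag{3}$$
for $0\le j\le N$.

For arbitrary data in $\mathcal P_2(\mathbb R)$, the cost (2) of an admissible plan equals
$$\sum_j\lambda_j\int x^2\,d\rho_j+\mathbb E\,Q_\lambda(X).\tag{4}$$
Hence, if $\lambda$ is a certificate and some admissible plan is carried by $U_\lambda$, the optimal plans are exactly the admissible plans carried by $U_\lambda$.

By a *field* on an interval we mean a matrix function $F=\begin{pmatrix}p&b\\ b&a\end{pmatrix}$ with the following properties. The entries $a,b$ are continuous, $p$ is right-continuous with a jump $-\lambda_j$ at each knot $j$, and between knots
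$$a'=-a^2-2b,\qquad b'=-p-ab,\qquad p'=-b^2.\tag{5}$$
We associate with $F$ the operator $Lf=f''-af'-bf$. Between knots, differentiation gives
$$(\hat f^{\,*}F\hat f)'=|f''|^2-|Lf|^2.\tag{6}$$
For smooth $f$, the functions $g=Lf$ and $h=f'''+pf+bf'$ satisfy
$$g'=h-ag,\qquad h'=bg+f''''.\tag{7}$$
In particular, every solution of $Lf=0$ is a cubic spline that satisfies $F\hat f=(-f''',f'')^T$, and therefore (3) at interior knots.

Let $V_\lambda$ be the space of real cubic splines on $[0,N]$ with $f''(0)=0$ that satisfy (3) for $0\le j<N$. Its elements are parametrized by $\hat f(0)$, so it has dimension two.

**Lemma 5.1.** *(i) If $\lambda$ is a certificate, the Wronskian of $V_\lambda$ has no zero in $[0,N)$.*

*(ii) If this Wronskian has no zero in $[0,T]$, there is a field on $[0,T]$ with $F(0)=\operatorname{diag}(-\lambda_0,0)$ and $\ker L=V_\lambda$. For $t\le T$ and $f\in H^2$,*
$$\int_0^t|f''|^2-\sum_{j\le t}\lambda_j|f(j)|^2=\hat f(t)^*F(t)\hat f(t)+\int_0^t|Lf|^2.\tag{8}$$

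*(iii) Suppose moreover that $T=N$, and that the elements of $V_\lambda$ are natural and satisfy (3) at $N$. Then $Q_\lambda(f)=\int_0^N|Lf|^2$, so $\lambda$ is a certificate with $U_\lambda=V_\lambda$.*

*Proof.* (i) Suppose $f\in V_\lambda$ and $\hat f(t)=0$ with $0<t<N$. Then $f\mathbf 1_{[0,t]}\in H^2$, and integration by parts gives $Q_\lambda(f\mathbf 1_{[0,t]})=0$. So this function is a spline satisfying (3). It vanishes on an interval, hence everywhere by (3). Thus $\hat f(0)=0$ and $f=0$.

(ii) Define $F(t)$ by $F(t)\hat f(t)=(-f'''(t+),f''(t))^T$ for $f\in V_\lambda$. If $t=N$, read $f'''(N+)$ as $f'''(N-)+\lambda_Nf(N)$. For $f,g\in V_\lambda$, the expression
$$fg'''-f'g''+f''g'-f'''g$$
is constant between knots, has no jumps and vanishes at $0$. Hence $F$ is symmetric. Differentiating the defining relation gives (5), and integrating (6) gives (8).

(iii) In this case $F(N)=0$. ∎

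*Proof of Proposition 2.1.* Let $x^TRx$ be the energy of the natural spline with knot values $x$. The program
$$\min\{\operatorname{Tr}(R\Sigma):\Sigma\succeq0,\ \Sigma_{jj}=\sigma_j^2\}$$
is strictly feasible and has a compact feasible set. By semidefinite duality, there are a minimizer $\Sigma$ and a vector $\lambda$ with $R-\operatorname{diag}\lambda\succeq0$ and $\operatorname{Tr}((R-\operatorname{diag}\lambda)\Sigma)=0$. By Holladay's theorem $\lambda$ is a certificate. The natural spline through an $\mathcal N(0,\Sigma)$ vector lies almost surely in $U_\lambda$.

Every optimal plan is therefore carried by $U_\lambda\subset V_\lambda$. It is centered, since a natural spline is linear in its knot values. Its covariance function is $e(s)^TGe(t)$, where the entries of $e$ form a basis of $U_\lambda$ and $G\succeq0$. Factoring $G$ gives $z$, with real and imaginary parts in $U_\lambda$.

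It remains to see that the equations $e(j)^TGe(j)=\sigma_j^2$ determine $G$. This is clear if $\dim U_\lambda=1$, or if the vectors $e(j)$ span three different lines. Otherwise there are a basis $u,w$ of $U_\lambda$ and a partition of the knots into sets $A,B$ such that $w=0$ on $A$ and $u=0$ on $B$. We may assume $|B|\ge|A|$, so $|B|\ge2$.

The zeros of $u$ are simple, by Lemma 5.1(i) and its time reversal. Thus $u$ changes sign at least $|B|$ times on $\mathbb R$, and $u''$ takes alternating signs at $|B|-1$ points. By (3), however, $u''$ is piecewise linear and compactly supported with nodes in $A$. It therefore has at most $|A|-2$ nonzero nodal values, a contradiction. ∎

### 5.2. Extremals

Let $\sigma\in[1,K]^{N+1}$, with $z$ and $\lambda$ as above. Diagonal dominance in (1) gives $|z''|\le12K$. Hence $|\hat z|\le C$, and $|\lambda_j|\le48K$ by (3).

The field of Lemma 5.1 is also bounded on $[0,N-1]$. To see this, take $\xi\in\mathbb R^2$ and choose $f$ supported in $[t-1,t+1]$ with $\hat f(t)=\xi$ and $\|f\|_{C^2}\le C|\xi|$. Then (8) gives $\xi^TF(t)\xi\le C|\xi|^2$. Now replace $f$ on $[0,t]$ by the element of $V_\lambda$ with the same value and slope at $t$. Then $Q_\lambda\ge0$ and (8) give $\xi^TF(t)\xi\ge-C|\xi|^2$.

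Fix $C_K\ge K$ that bounds $|F|+|\hat z|$ on $[0,N-1]$ for all such data. An *extremal* on an interval is a field $F$ together with a complex solution of $Lz=0$, such that
$$|F|+|\hat z|\le C_K,\qquad 1\le|z(j)|\le K\ \text{ at all knots.}$$
This class is invariant under integer translations. By the Arzelà–Ascoli theorem, extremals on intervals that increase to $[0,\infty)$ or to $\mathbb R$ have a subsequence converging locally uniformly to an extremal.

The next lemma says that a bounded number of variances determines the covariance in phase space.

**Lemma 5.2.** *There is an integer $\ell=\ell(K)$ with the following property. Given an extremal on $[0,\ell]$, let $u_1,u_2\in\ker L$ have initial data $(1,0)$ and $(0,1)$, and put $e=(u_1,u_2)^T$. Then every symmetric $2\times2$ matrix $G$ satisfies*
$$|G|\le\ell\max_{0\le j\le\ell}|e(j)^TGe(j)|.$$

*Proof.* Otherwise compactness gives an extremal on $[0,\infty)$ and a matrix $G\ne0$ with $e(j)^TGe(j)=0$ for all $j\ge0$. The nonzero vectors $e(j)$ then lie on two lines. So $\ker L$ has a basis $u,w$ such that every knot is a zero of exactly one of them. By Sturm's theorem, the zeros of $u$ and $w$ are simple and interlace.

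By Rolle's theorem, a cubic spline whose third derivative has $k$ jumps in an open interval has at most $k+3$ simple zeros there. By (3), at each knot at most one of $u''',w'''$ jumps. Hence $uw$ has at most $(m-1)+6$ zeros in $(0,m)$, and $m-1$ of these are the knots. It follows that $uw$ has at most six non-integer zeros.

Far to the right, the knots are therefore alternately zeros of $u$ and of $w$. Say that $u$ vanishes at the odd ones. There $u'''$ jumps only at even knots, so $u(t)=\sum_k\alpha_kB(t/2-k)$, where $B$ is the centered cardinal cubic B-spline. We have
$$0=48u(2k+1)=\alpha_{k-1}+23\alpha_k+23\alpha_{k+1}+\alpha_{k+2},\qquad 6u(2k)=\alpha_{k-1}+4\alpha_k+\alpha_{k+1}.$$
The recurrence has characteristic roots $-1$ and $-11\pm\sqrt{120}$. None of these is a root of $1+4x+x^2$.

Since $z$ is a complex combination of $u$ and $w$, and $w(2k)=0$, the numbers $|u(2k)|$ are bounded above and away from zero. Hence $\alpha_k=\alpha(-1)^k+o(1)$ with $\alpha\ne0$. This gives
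$$u(2k)=\tfrac13\alpha(-1)^k+o(1),\qquad [u''']_{2k}=2\alpha(-1)^k+o(1),$$
so $\lambda_{2k}\to6$. The same argument for $w$ gives $\lambda_{2k+1}\to6$.

On the other hand, integrating (6) shows that $\sum_j\lambda_jf(j)^2\le\int|f''|^2$ for all $f\in C_c^\infty(0,\infty)$. This fails for a sufficiently wide bump function placed far to the right. ∎

### 5.3. The decay estimates

Consider two extremals $(z,F)$ and $(\tilde z,\tilde F)$ on an interval, with $|z(j)|=|\tilde z(j)|$ at its knots. Define the bounded function
$$J=\operatorname{Tr}\big((F-\tilde F)(S-\tilde S)\big).$$
Only the upper left entry of $F-\tilde F$ jumps, and the same entry of $S-\tilde S$ vanishes at the knots. Thus $J$ is continuous. Four applications of (6) give
$$J'=|L\tilde z|^2+|\tilde Lz|^2\ge0.\tag{9}$$

**Lemma 5.3.** *Suppose the interval contains $[0,\ell]$, and let $D=J(\ell)-J(0)$. Then*
$$\max_{[0,\ell]}|S-\tilde S|\le CD^{1/2},\qquad |J(0)|\le CD^{3/4}.$$
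*If $S(0)\succeq\eta I$ for some $\eta>0$, then also $|J(0)|\le C\eta^{-1/2}D$.*

*Proof.* Let $\Phi$ be the fundamental matrix of $L$ with $\Phi(0)=I$, so that $\hat z=\Phi\hat z(0)$. By (9) and variation of constants, $\hat{\tilde z}=\Phi\hat{\tilde z}(0)+O(D^{1/2})$ on $[0,\ell]$. Therefore
$$S-\tilde S=\Phi G\Phi^T+O(D^{1/2}),\qquad G=S(0)-\tilde S(0).$$
Taking upper left entries at the knots gives $e(j)^TGe(j)=O(D^{1/2})$. Lemma 5.2 now yields the first estimate.

Next apply (7) to $f=\tilde z$ on $(0,1)$, where $f''''=0$ and $\|g\|_{L^2}\le D^{1/2}$. We obtain
$$h(t)=h(0+)+O(D^{1/2}),\qquad g(t)=g(0)+t\,h(0+)+O(D^{1/2}).$$
The affine function $g(0)+t\,h(0+)$ thus has $L^2$ norm $O(D^{1/2})$, so both its coefficients are $O(D^{1/2})$. Since $(F-\tilde F)\hat{\tilde z}=(h,-g)^T$, at time $0$ we have
$$|(F-\tilde F)\tilde S^{1/2}|=|(F-\tilde F)\hat{\tilde z}|\le CD^{1/2}.$$
By symmetry the same bound holds with $S$ in place of $\tilde S$.

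Put $Y=S^{1/2}-\tilde S^{1/2}$ at time $0$. Then $G=S^{1/2}Y+Y\tilde S^{1/2}$, whence
$$|J(0)|\le CD^{1/2}|Y|.$$
The matrix square root is $\frac12$-Hölder continuous [2, Theorem X.1.1], so $|Y|\le C|G|^{1/2}\le CD^{1/4}$. If $S(0)\succeq\eta I$, then $\operatorname{Tr}(YG)\ge\eta^{1/2}|Y|^2$, so $|Y|\le\eta^{-1/2}|G|$. ∎

*Proof of Theorem 3.1.* We may assume that $n$ is large. If $[t-n,t+n]\supset[0,N]$, the two data sets coincide. Otherwise, reversing time if necessary, assume $t+n<N$. Put
$$j=\lfloor t\rfloor,\qquad m=\lfloor n/\ell\rfloor-1,\qquad x_k=J(j+k\ell),$$
for those $k$ with $|k|\le m$ and $j+k\ell\ge0$. This sequence is bounded, and Lemma 5.3 gives
$$x_{k+1}-x_k\ge c|x_k|^{4/3}.\tag{10}$$

If $x_1>0$, then for $1\le k<m$ boundedness and (10) give
$$x_{k+1}^{-1/3}\le x_k^{-1/3}\big(1+cx_k^{1/3}\big)^{-1/3}\le x_k^{-1/3}-c'.$$
Summing, we find $x_1\le Cn^{-3}$.

If $j-m\ell\ge0$ and $x_0<0$, the same argument applies to the increasing positive sequence $-x_{-k}$. It gives $x_0\ge-Cn^{-3}$. If $j-m\ell<0$, the data agree on $[0,j]$ and $J(0)=0$, so $x_0\ge0$ by (9).

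In all cases $x_1-x_0\le Cn^{-3}$, and Lemma 5.3 gives $|S(t)-\tilde S(t)|\le Cn^{-3/2}$. Finally,
$$W_2(\rho^\sigma_t,\rho_t^{\tilde\sigma})=\big||z(t)|-|\tilde z(t)|\big|\le|S(t)-\tilde S(t)|^{1/2}.\qquad∎$$

*Proof of Theorem 3.3.* Letting $m\to\infty$ in the preceding argument shows that two extremals on $\mathbb R$ with the same moduli at the knots have the same $S$.

Let $\alpha$ be an accumulation point of the support of the law. Comparison with the extremal $z\equiv\alpha$, $F\equiv0$ shows that every extremal on $\mathbb R$ with $|z(j)|\equiv\alpha$ has $|z|\equiv\alpha$. By compactness and translation invariance, we can choose $\beta\ne\alpha$ in the support so close to $\alpha$ that no extremal on $\mathbb R$ with all $|z(j)|\in\{\alpha,\beta\}$ has a zero.

Consider the pattern $|z(0)|=\beta$ and $|z(j)|=\alpha$ for $j\neq0$. We claim that it forces $S(0)$ to be invertible. If not, $z$ is a complex multiple of a positive solution $u$ of $Lu=0$. Put $s=u'/u$ and $y=2s+a$. Then $s'=as+b-s^2$, and (5) gives
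$$y'=-s^2-(s-a)^2\le-y^2/10.$$
A solution of this inequality that is nonzero somewhere blows up in forward or backward time. So $y\equiv0$ and $s\equiv0$, which contradicts $\alpha\ne\beta$.

By compactness again, there is an integer $r$ such that $S(0)\succeq I/r$ for every extremal on $[-r,r]$ whose moduli at the knots are within $1/r$ of the pattern. Call a knot $j'\in[r,N-1-r]$ *good* if $\sigma$ matches the pattern centered at $j'$ in this sense. This event has a fixed positive probability, and knots more than $2r$ apart give independent events.

Return to the notation of the previous proof. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, at least $cn$ of the knots $j+k\ell$ with $1\le k<m$ are good. The same holds for $-m\le k<0$ when $j-m\ell\ge0$. The exceptional event depends only on $\sigma$.

At a good knot, Lemma 5.3 improves (10) to $x_{k+1}-x_k\ge c|x_k|$. Since $(x_k)$ is nondecreasing and bounded, we get $x_1\le Ce^{-cn}$ and $x_0\ge-Ce^{-cn}$. We conclude as before. ∎

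## 6. Examples

In both constructions we choose the certificate first and read off the data afterwards.

### 6.1. Amplifying a slow rotation

*Proof of Theorem 3.2.* Since $I_K$ is nonincreasing, we may take $n$ large. By scaling, it suffices to use data whose largest and smallest standard deviations have ratio at most $K$.

*Step 1: a certificate on four knots.* For $\gamma>7$ let
$$\lambda^\gamma=\Big(\frac8{\gamma+7},\,-\frac{24}{\gamma+1},\,\frac{24}{\gamma-1},\,-\frac8{\gamma-7}\Big).$$
For $m_1,m_2\in\mathbb R$, consider the natural spline on $[0,3]$ with knot values
$$3(\gamma+7)m_1,\quad(\gamma+1)(2m_1-m_2),\quad(\gamma-1)(m_1-2m_2),\quad-3(\gamma-7)m_2.$$
By (1) it has $f''(1)=24m_1$ and $f''(2)=24m_2$, so it satisfies (3). Thus the $4\times4$ matrix $R-\operatorname{diag}\lambda^\gamma$ has a kernel of dimension at least two. It is also positive definite on the coordinate plane of the two negative multipliers. Hence it is positive semidefinite, and $\lambda^\gamma$ is a certificate.

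On its null space, $\hat f(3)=T_\gamma\hat f(0)$ with
$$T_\gamma=\frac1{(\gamma+1)(\gamma+7)}\begin{pmatrix}(\gamma-7)(\gamma+23)&3(\gamma^2-49)\\-176&(\gamma+7)(\gamma-23)\end{pmatrix},\qquad\det T_\gamma=\frac{(\gamma-1)(\gamma-7)}{(\gamma+1)(\gamma+7)}.$$

*Step 2: the data.* Form a *block* of length $16$ by placing $\lambda^{29}$ on $[0,3]$, $\lambda^{37}$ on $[13,16]$, and zero multipliers in between. Its quadratic form is a sum of three nonnegative forms.

Let $u$ be the null function with $\hat u(0)=(1,0)^T$. The values of $135u$ at the knots are
$$135,\ 140,\ \tfrac{469}3,\ 143,\ 121,\ 99,\ \dots,\ 11,\ -11,\ \dots,\ -77,\ -\tfrac{304}3,\ -129,\ -135.$$
The function $u$ is affine on $[3,13]$, and $\hat u(16)=(-1,0)^T$. Since $|135u''|\le52$, its only zero is $t_0=19/2$. The transfer matrix of the block has determinant
$$\kappa=\det T_{29}\,\det T_{37}=7/19.$$

Let $r$ be the largest integer with $\eta:=\kappa^r\ge n^{-1/4}$, so that $\eta\le3n^{-1/4}$. Set
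$$m=Mn,\qquad N=n+2m,\qquad\tau=\delta n^{-3/4},$$
where a large integer $M$ and then a small $\delta>0$ will be fixed independently of $n$. Place $r$ blocks on $[0,16r]\subset[0,n]$, adding the multipliers at shared knots, and use zero multipliers afterwards.

The resulting form $Q$ is the sum of the forms of the pieces. It is nonnegative and has a two-dimensional null space. By Lemma 5.1, $Q(f)=\int_0^N|Lf|^2$.

Extend $u$ as a null function. It changes sign from one block to the next and is constant, equal to $\pm1$, on $[16r,N]$. Let $w$ be the null function with $\hat w(0)=(0,1)^T$. The Wronskian $\varepsilon=uw'-u'w$ is multiplied by $\kappa$ from one block to the next. Hence $\varepsilon=\eta$ on $[16r,N]$, and $\varepsilon\ge c\eta$ everywhere.

Our two data sets are
$$\sigma_j=|u(j)|,\qquad\tilde\sigma_j^2=\sigma_j^2+\tau^2\eta^2(j-n)_+^2.$$
They agree for $j\le n$. Since $2m\tau\eta\le6M\delta$, for small $\delta$ all values lie in $[\frac{11}{135},\frac{469}{405}]$, and their ratio is less than $15$. By (4) and Proposition 2.1, the Gaussian spline for $\sigma$ is given by $z=u$. In particular, $\rho^\sigma_{t_0}$ is the point mass at $0$.

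*Step 3: a competitor for $\tilde\sigma$.* Let $\theta_k=w(16k)/u(16k)$. For $0\le k<r$ and $t\in[0,16]\setminus\{t_0\}$ we have
$$(w/u)(16k+t)=\theta_k+\kappa^k(w/u)(t).$$
Fix a smooth $16$-periodic function $\chi$ that vanishes near $t_0$ and equals $1$ on $[0,9]\cup[10,16]$. On the $k$th block put
$$y_k=e^{i\tau\theta_k}\big(u+i\tau(w-\theta_ku)\big),\qquad y=\chi\,ue^{i\tau w/u}+(1-\chi)y_k.$$
Put $y=ue^{i\tau w/u}$ on $[16r,n]$, and continue along the tangent line on $[n,N]$. Then $y\in H^2$ and $|y(j)|=\tilde\sigma_j$ for all $j$.

The function $y_k$ is a complex null function of the block. With $s=\tau\kappa^k$, the difference $y-y_k$ at $16k+t$ is a constant of modulus one times
$$\chi u\,\big(e^{isw/u}-1-isw/u\big)(t).$$
This has $C^2$ norm $O(s^2)$. The $k$th block therefore contributes $O(\tau^4\kappa^{4k})$ to $Q(y)$. The interval $[16r,n]$ contributes at most $n\tau^4\eta^4\le81\tau^4$, and $[n,N]$ contributes nothing.

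Let $\tilde z$ represent the Gaussian spline for $\tilde\sigma$. Since $\operatorname{Re}(y\zeta)$ is admissible,
$$Q(\tilde z)\le Q(y)\le C_0^2\tau^4\tag{11}$$
with an absolute constant $C_0$.

*Step 4: the remote data force a velocity.* Let $t_1=n+m$, and write
$$\tilde z(t_1\pm m)=\tilde z(t_1)\pm m\tilde z'(t_1)+E_\pm.$$
Since $\int_n^N|\tilde z''|^2\le Q(\tilde z)$, we have $|E_\pm|\le C_0\tau^2m^{3/2}$. Using $\tilde\sigma_j\le2$,
$$2\tau^2\eta^2m^2=\tilde\sigma_N^2-2\tilde\sigma_{t_1}^2+\tilde\sigma_n^2\le2m^2|\tilde z'(t_1)|^2+8C_0\tau^2m^{3/2}.$$
Thus
$$|\tilde z'(t_1)|^2\ge\tau^2\big(\eta^2-4C_0m^{-1/2}\big).\tag{12}$$
Choose $M\ge64C_0^2$. Then the right side is at least $\tau^2\eta^2/2$.

*Step 5: propagation to $t_0$.* Put $\beta=(u\tilde z'-u'\tilde z)/\varepsilon$. By (12), $|\beta(t_1)|\ge\tau/\sqrt2$. Since $\varepsilon'=a\varepsilon$, we have $\beta'=uL\tilde z/\varepsilon$. The Cauchy–Schwarz inequality and (11) give
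$$|\beta(t_1)-\beta(t_0)|\le C\tau^2N^{1/2}\eta^{-1}\le CM^{1/2}\delta\,\tau.$$
For small $\delta$, therefore, $|\beta(t_0)|\ge\tau/2$. As $u(t_0)=0$,
$$W_2(\rho^\sigma_{t_0},\rho^{\tilde\sigma}_{t_0})=|\tilde z(t_0)|=\frac{\varepsilon(t_0)\,|\beta(t_0)|}{|u'(t_0)|}\ge cn^{-3/4}.$$
The variances at $t_0$ differ by the square of this quantity. The data agree within distance $n-10$ of $t_0$, so (i) follows.

For (ii), repeat the argument with $r=0$, $\eta=1$, $u=1$, $w=t$, $M=64$ and $\tau=\delta/n$. The data lie in $[1,K]$ for small $\delta$, and (11) holds with $C_0=\sqrt n$. Then (12) gives $|\tilde z'(t_1)|\ge\tau/\sqrt2$, while
$$|\tilde z'(t_1)-\tilde z'(0)|\le\tau^2\sqrt{nN}\le12\delta\tau.$$
Hence $|\tilde z'(0)|\ge\tau/2$ for small $\delta$. Since $\tilde z''(0)=0$, the variance $v=|\tilde z|^2$ has $v''(0)\ge\tau^2/2$. On $[0,1]$ it is a polynomial of degree at most six, so $\max_{[0,1]}|v-1|\ge c\tau^2$. As $v$ is bounded, the same lower bound holds for $|\sqrt v-1|$, which is the Wasserstein distance. ∎

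### 6.2. Two helices with the same directions at the knots

It is convenient to shift time to $[-n-2,n+2]$, where $n$ is even and $N=2n+4$.

**Lemma 6.1.** *For all sufficiently small $\theta>0$ and all even $n\ge2$, there are complex natural splines $z_\pm$ and certificates $\lambda^\pm$ with $U_{\lambda^\pm}=\operatorname{span}(\operatorname{Re}z_\pm,\operatorname{Im}z_\pm)$, such that the following hold.*

*(i) On $[-n,n]$, the $z_\pm$ are restrictions of functions independent of $n$ that satisfy $z_\pm(t+1)=e^{i\theta}z_\mp(t)$ and $z_\pm(0)>0$.*

*(ii) The function $\psi=\operatorname{Im}(\overline{z_+}z_-)$ is nonzero at $\frac12$ and at $n+1$.*

*(iii) As $\theta\to0$, we have $|z_\pm|\to1$ and $\psi\to0$ uniformly in $t$ and $n$, and $\arg(e^{-in\theta}z_\pm(n+1))=\theta+o(\theta)$.*

*Proof.* Let $s_\omega$ be the bounded cubic spline on $\mathbb R$ with $s_\omega(j)=e^{ij\omega}$. It satisfies $s_\omega(t+1)=e^{i\omega}s_\omega(t)$ and $s_\omega(-t)=\overline{s_\omega(t)}$. By (1), $s_\omega''(0)=\mu(\omega)$ and $s_\omega'(0)=i\nu(\omega)$, where
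$$\mu(\omega)=-\frac{6(1-\cos\omega)}{2+\cos\omega},\qquad\nu(\omega)=\frac{3\sin\omega}{2+\cos\omega}.$$
Write $\mu_1,\nu_1$ for the values at $\theta$, and $\mu_2,\nu_2$ for the values at $\theta+\pi$. On $[-n,n]$ set
$$z_\pm=s_\theta\pm\delta s_{\theta+\pi},\qquad\delta^2=\frac{\mu_1(5+\cos\theta)(2-\cos\theta)}{\mu_2(5-\cos\theta)(2+\cos\theta)},\quad\delta>0.$$
Then $\delta=O(\theta)$ and (i) holds. For $|j|<n$, both $z_\pm(j)$ and $[z_\pm''']_j$ are real multiples of $e^{ij\theta}$, so (3) holds with real multipliers.

Fix a sign, and write $z(0)=r$, $z'(0)=iv$, $z''(0)=qr$ and $\operatorname{Im}z'''(0+)=\operatorname{Im}z'''(0-)=w$. Thus
$$r=1\pm\delta,\quad v=\nu_1\pm\delta\nu_2,\quad qr=\mu_1\pm\delta\mu_2,\quad w=(\mu_1\mp\delta\mu_2)\sin\theta.$$
On expanding $r(w+qv)$, the terms linear in $\delta$ cancel. Our choice of $\delta$ then gives
$$r(w+qv)=\sin\theta\,\Big(\mu_1\frac{5+\cos\theta}{2+\cos\theta}-\delta^2\mu_2\frac{5-\cos\theta}{2-\cos\theta}\Big)=0.\tag{13}$$

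We now terminate the helix in two steps. Let $x,y$ be the cubic splines on $[0,2]$ with $\hat x(0)=(1,0)^T$ and $\hat y(0)=(0,1)^T$, whose second derivatives at $0,1,2$ are respectively
$$\big(q,\,-\tfrac q2-\tfrac{5q^2}{12},\,0\big)\qquad\text{and}\qquad(0,-q,0).$$
Integration gives
$$(x,y)(1)=\big(1-\tfrac q6\big)\big(1+\tfrac{5q}{12},\,1\big),\qquad(x,y)(2)=\big(1-\tfrac q2\big)\big(1+\tfrac{5q}6,\,2\big).$$
Hence both functions satisfy (3) at $1$ and $2$, with multipliers $12q/(6-q)$ and $-q/(2-q)$.

Define $z(n+t)=e^{in\theta}(rx(t)+ivy(t))$ for $t\in[0,2]$, and extend to the left by $z(-t)=\overline{z(t)}$. The result is a natural spline. By (13), the imaginary part of $e^{-in\theta}z'''$ does not jump at $n$. Thus (3) holds at every knot, with real multipliers.

As $\theta\to0$, the pairs $(\operatorname{Re}z_\pm,\theta^{-1}\operatorname{Im}z_\pm)$ on $[0,1]$ and $(x,y)$ on $[0,2]$ converge to $(1,t)$ in $C^1$. Also $r\to1$ and $v/\theta\to1$. Together with (i), this proves (iii). It also shows that, for small $\theta$ and every $n$, the Wronskian $\operatorname{Im}(\bar zz')$ is positive everywhere. Lemma 5.1(iii) therefore provides the certificates.

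Finally, $s_\omega(\frac12)=(1+e^{i\omega})(8-\mu(\omega))/16$. Substituting this and the value of $(x,y)(1)$, we find
$$\psi(\tfrac12)=\frac{\delta\sin\theta\,(8-\mu_1)(8-\mu_2)}{64},\qquad\psi(n+1)=-\frac{6\delta\sin\theta}{4-\cos^2\theta}\Big(1-\frac{q_+}6\Big)\Big(1-\frac{q_-}6\Big),$$
where $q_\pm$ are the values of $q$ for the two signs. This proves (ii). ∎

*Proof of Theorem 4.1.* For $d=2$, take as the two data sets the marginals at the knots of the two processes
$$\big(\operatorname{Re}(z_+(t)\zeta),\ \pm\operatorname{Im}(z_-(t)\zeta)\big).$$
Their covariance matrices are
$$\begin{pmatrix}|z_+|^2&\pm\psi\\ \pm\psi&|z_-|^2\end{pmatrix}.\tag{14}$$
For $d>2$, append independent standard normal coordinates that are constant in time. By Lemma 6.1, the two data sets agree for $|j|\le n$. They are within $\epsilon$ of the identity once $\theta$ is fixed small enough.

Apply (4) to each coordinate, with the zero certificate for the appended ones. It shows that these processes are optimal, and that the first two coordinates $X,Y$ of *any* optimal plan lie in $U_{\lambda^+}$ and $U_{\lambda^-}$.

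Consequently $\mathbb EX_t^2$ is a fixed quadratic form in $z_+(t)\in\mathbb R^2$. The three directions $z_+(-1),z_+(0),z_+(1)$ determine it, so $\mathbb EX_t^2=|z_+(t)|^2$. Likewise $\mathbb EY_t^2=|z_-(t)|^2$.

Also $\mathbb EX_tY_t=\mathcal B(z_+(t),z_-(t))$ for a real bilinear form $\mathcal B$. The data give $\mathcal B(e^{ij\theta},e^{ij\theta})=0$ for $j=-1,0,1$. So $\mathcal B$ is antisymmetric, and $\mathbb EX_tY_t$ is a constant multiple of $\psi(t)$. Since $\psi(n+1)\ne0$, the snapshot at $n+1$ fixes this multiple to be $\pm1$.

Every optimal plan therefore has the second moments (14) at all times. At $t=j+\frac12\in[-n,n]$, the values of $\mathbb E(X_t+Y_t)^2$ for the two data sets are bounded and differ by $4|\psi(\frac12)|$. The function $\rho\mapsto(\int(x_1+x_2)^2\,d\rho)^{1/2}$ is $\sqrt2$-Lipschitz for $W_2$, and the theorem follows. ∎

*Proof of Theorem 4.2.* Take $\theta=\pi/M$ and $n\ge M$. By Lemma 6.1, the arguments of $z_+(n+1)$ and $z_-(n+1)$ are distinct, and both equal $(n+1)\theta+o(\theta)$. So for one of the two splines, which we call $z$, this argument is not a multiple of $\theta$.

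Let $\xi_\pm$ be uniformly distributed on the $M$ solutions of $\xi^M=\pm i$. Take as data the laws of $\operatorname{Re}(z(j)\xi_\pm)$. For $|j|\le n$, the laws of $e^{ij\theta}\xi_+$ and $e^{ij\theta}\xi_-$ are complex conjugates, so the two data sets agree.

By (4), the optimal plans are the laws of $\operatorname{Re}(z\xi)$, where the complex random variable $\xi$ has the same projections $\operatorname{Re}(z(j)\,\cdot)$ in law as $\xi_\pm$. These include $M+1$ different directions, which determine a measure with $M$ atoms [12, 7]. Indeed, a point that is not an atom can be aligned with an atom in at most $M$ directions, so $\xi$ takes its values among the atoms. Each atom is separated from all the others by some projection, which fixes its mass. Both optimal plans are thus unique.

For $-n\le j<n$, choose $t\in(j,j+1)$ with $\arg z(t)=(j+\frac12)\theta$. At this time one of the two polygons $z(t)\xi_\pm$ has a vertex at $|z(t)|$. All vertices of the other have real part at most $|z(t)|\cos\theta$. Hence
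$$W_2(\rho_t,\tilde\rho_t)\ge M^{-1/2}|z(t)|(1-\cos\theta)\ge c.\qquad∎$$

## References

1. J.-D. Benamou, T. O. Gallouët and F.-X. Vialard. Second order models for optimal transport and cubic splines on the Wasserstein space. *Found. Comput. Math.* 19 (2019). arXiv:1801.04144.
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. G. Birkhoff and C. de Boor. Error bounds for spline interpolation. *J. Math. Mech.* 13 (1964).
4. G. Brigati, J. Maas and F. Quattrocchi. Kinetic optimal transport (OTIKIN), Part 1: Second-order discrepancies between probability measures. arXiv:2502.15665.
5. Y. Chen, G. Conforti and T. T. Georgiou. Measure-valued spline curves: an optimal transport viewpoint. *SIAM J. Math. Anal.* 50 (2018). arXiv:1801.03186.
6. S. Chewi, J. Clancy, T. Le Gouic, P. Rigollet, G. Stepaniants and A. J. Stromme. Fast and smooth interpolation on Wasserstein space. *AISTATS*, 2021. arXiv:2010.12101.
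7. A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* 7 (1956).
8. J. C. Holladay. A smoothest curve approximation. *Math. Tables Aids Comput.* 11 (1957).
9. J. Justiniano, M. Rumpf and M. Erbar. Approximation of splines in Wasserstein spaces. arXiv:2302.10682.
10. S. Kersey and M.-J. Lai. Convergence of local variational spline interpolation. *J. Math. Anal. Appl.* 341 (2008).
11. S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.* 30 (2020).
12. A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* 3 (1952).
13. S. Shin, M. Anitescu and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32 (2022).
14. R. A. Toupin. Saint-Venant's principle. *Arch. Rational Mech. Anal.* 18 (1965).
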